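\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Comment}

\newcommand{\sD}{\mathbb{D}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\token}[1]{\langle\mathrm{#1}\rangle}
\newcommand{\PAD}{\token{PAD}}
\newcommand{\SEP}{\token{SEP}}
\newcommand{\LEFT}{\token{LEFT}}
\newcommand{\RIGHT}{\token{RIGHT}}
\newcommand{\TURING}{\mathrm{Turing}}

\title{On Simulating Turing Machines \\ with Auto-Regressive Decision Trees: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-regressive Decision Trees (ARDTs) generate a sequence by applying one decision tree to a sliding window. Gan, Galanti, Poggio and Malach proved that an ARDT over a vocabulary $\sD$ can simulate a Turing machine with memory $M$ and runtime $T$, using size $O(|\sD|^4)$, depth $O(\log|\sD|)$, context length $M+3$ and $O(MT)$ generated tokens. This paper gives a simpler proof. We encode the head so that a step of the machine overwrites it with an entry of the transition table and leaves every other token in place. The proof needs no separator, no start-up phase and no joint case analysis of direction and position. It also lowers the size to $4|\sD|^2$, with the same vocabulary and context length, and the exponent $2$ is optimal.
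\end{abstract}

\section{Introduction}

A next-token predictor becomes much more powerful when it may write down a ``chain-of-thought'' before it answers. This holds for Transformers \citep{merrill}, and also for far simpler models such as linear predictors \citep{malach}. \citet{gan} established it for decision trees. Their central theoretical result (Theorem~6 there) is that an Auto-regressive Decision Tree (ARDT) can simulate a Turing machine, with a tree whose size depends on neither the memory nor the runtime.

Their proof prints successive configurations, writing the state immediately before the scanned symbol. To maintain this convention, a left move has to carry the new state past a neighboring symbol: $c\,q\,a$ becomes $r\,c\,b$. Which token must be copied therefore depends both on the offset from the head and on the direction of the move. This leads to a seven-case rule. Three further cases create the first configuration and maintain separators, and a nested induction verifies the output.

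We trace most of this work to the choice of encoding. If the head may face either way, no neighboring symbol ever has to move. The direction then affects only the entry looked up in the transition table, and the correctness proof splits into two independent checks: one about the machine, with no windows, and one about windows, with no directions.

In short, the paper provides:
\begin{itemize}
\item A self-contained proof of the simulation theorem, with its original vocabulary, input format and context length. It rests on one rewriting: replace the head by $b\,r\,r$ or $r\,b\,b$, where $r$ is the new state and $b$ is the written symbol.
\item A smaller tree. Its size is linear in that of the transition table, so it is quadratic rather than quartic in $|\sD|$. A short counting argument shows that this exponent cannot be lowered.
\end{itemize}

\section{Related Work}

\textbf{Auto-Regressive Decision Trees.} ARDTs were proposed for time series by \citet{meek}. The closest work is \citet{gan}, which contains the only earlier proof of the theorem that we know. We keep its overall plan of printing one configuration after another with a sliding window. We change the encoding and the next-token rule, and use none of its lemmas.

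\textbf{Universality of Auto-Regressive Models.} \citet{schuurmans} simulate Turing machines by Lag systems, whose rules read only two tokens. They enlarge the alphabet with control symbols, and their clockwise head move takes $O(M^3)$ iterations. \citet{liwang} give a short simulation by Transformers with $O(MT)$ tokens. It starts from the classical reduction of Turing machines to queue machines, and its tokens are symbol--state pairs of the queue machine. \citet{joshi} use state--symbol--move triples as tokens, with a predictor that consults the whole history. \citet{magen} use a single neuron, passing through circuits, with a preprocessed input and a context that grows with the runtime. These constructions do not give the vocabulary and context length required here.

\textbf{Encodings of Turing Machines.} Simulating a Turing machine by a local rule is classical \citep{smith}, and so is the aim of doing this over roughly the union of the states and symbols instead of their product \citep{lindgren}. The observation that a feedback shift register runs a cellular automaton along a spiral appears in \citet[p.~1088]{wolfram}. A head that sits between two cells and faces one of them is a standard device in the study of busy beavers, where it is called \emph{directed head notation} \citep{bbwiki}, and we borrow it. Ordinarily it takes two versions of every state. What we add is a way to record the direction by repeating a token, which fits both the given vocabulary and the given window.

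\section{Theory}

Section~\ref{sec:setting} recalls the model of \citet{gan}. Section~\ref{sec:turing} states the theorem, explains the construction and shows that its size is optimal.

\subsection{Setting}\label{sec:setting}

Let $\sD$ be a finite vocabulary and $\Psi:\sD\to\mathbb{R}^d$ an embedding. A decision tree $\gT$ with \emph{context length} $L$ acts on windows $w=w_1\cdots w_L\in\sD^L$. Every internal node branches on a test $\Psi(w_i)_j\ge\tau$, and every leaf carries an output token. \emph{Size} counts leaves, and \emph{depth} counts the tests on a longest path.

An input with fewer than $L$ tokens is extended on the left with $\PAD$ tokens. The ARDT then repeatedly applies $\gT$ to the last $L$ tokens and appends the result.

\begin{tcolorbox}[colback=white!70!lightgray]
\begin{definition}
ARDTs simulate a class of functions $\gF$ in length complexity $N$ if each $f\in\gF$ has an ARDT whose $N$-th generated token is $f(x)$, for every input $x$ of $f$.
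\end{definition}
\end{tcolorbox}

\subsection{Simulating Turing Machines}\label{sec:turing}

Consider a Turing machine $\gM$ with tape alphabet $\Sigma$, states $Q$, initial state $q_0$ and transition function $\delta:Q\times\Sigma\to Q\times\Sigma\times\{\LEFT,\RIGHT\}$. Its tape has $M$ cells and initially holds $x\in\Sigma^M$, the input followed by blanks if necessary. The machine starts on the leftmost cell and makes $T\ge1$ steps within these $M$ cells.\footnote{This is the model of \citet{gan}, where the head position always lies in $\{1,\dots,M\}$ and no move off the tape is defined.} Its output $\gM(x)$ is the final content of the rightmost cell. The functions $\Sigma^M\to\Sigma$ obtained in this way form the class $\gF^\TURING_{M,T}$.

\begin{tcolorbox}[colback=white!70!lightgray]
\begin{theorem}\label{thm:turing}
Let $\sD$ be the disjoint union $\Sigma\cup Q\cup\{\PAD,\SEP\}$. ARDTs with context length $L=M+3$ simulate $\gF^\TURING_{M,T}$ in length complexity $(M+2)T$, using trees of size at most $16(|Q|+2)|\Sigma|\le4|\sD|^2$ and depth at most $4+2\lceil\log_2|\sD|\rceil$.
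\end{theorem}
\end{tcolorbox}

This contains Theorem~6 of \citet{gan}. The token $\SEP$ is listed only to match their statement, and is never generated.

The construction replaces the scanned cell by a block of three tokens. In state $q$, scanning $a$, the block is $q\,q\,a$ if the head faces right and $a\,q\,{*}$ if it faces left, where $*$ is an ignored tape symbol. A step that writes $b$ and enters state $r$ overwrites the block with $b\,r\,r$ for a right move, or $r\,b\,b$ for a left move. The new state then already faces the correct neighbor (Table~\ref{tab:run}). Since $\PAD\PAD\,x_1$ has the shape of a right-facing head, the padded input is already the first configuration.

The tree thus copies the previous configuration until it meets the head, where it looks up two tokens and repeats the second. The repetition is what lets a window of $M+3$ suffice: when the third token is due, the first token of the old head has just left the window. Appendix~\ref{app} contains the complete proof.

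\begin{table}[ht]
\centering
\caption{A run on the tape $a\,b\,c$, with the head in brackets. The ARDT generates rows $1,2,\dots$ consecutively, with nothing between them.}\label{tab:run}
\vspace{0.2cm}
\begin{tabular}{clll}
\toprule
Step & Encoding & Tape & Next transition\\
\midrule
0 & $[\PAD\,\PAD\,a]\;b\;c$ & $a\,b\,c$ & $\delta(q_0,a)=(p,A,\RIGHT)$\\
1 & $A\;[p\;p\;b]\;c$ & $A\,b\,c$ & $\delta(p,b)=(q,B,\RIGHT)$\\
2 & $A\;B\;[q\;q\;c]$ & $A\,B\,c$ & $\delta(q,c)=(r,C,\LEFT)$\\
3 & $A\;[B\;r\;C]\;C$ & $A\,B\,C$ & $\delta(r,B)=(s,E,\LEFT)$\\
4 & $[A\;s\;E]\;E\;C$ & $A\,E\,C$ & $\delta(s,A)=(p,G,\RIGHT)$\\
5 & $G\;[p\;p\;E]\;C$ & $G\,E\,C$ & \\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
As in \citet{gan}, the embedding is chosen in the proof. We number the tokens, while they use an injective code in $\{0,1\}^d$ with $d=\lceil\log_2|\sD|\rceil+1$. Our next-token rule~\eqref{eq:rule} also yields their bounds under any such code. Read all bits of $w_1,w_2$, and then those of $w_L$ if the first line of the rule applies, or of $w_3,w_4$ otherwise. This tree has depth at most $4d$ and size at most $2^{4d}=O(|\sD|^4)$.
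\end{remark}

The following complement, which the proof of Theorem~\ref{thm:turing} does not use, rules out a smaller power of $|\sD|$.

\begin{tcolorbox}[colback=white!70!lightgray]
\begin{theorem}\label{thm:lower}
Let $|\Sigma|=k\ge2$ and $|Q|=k+1$. Fix an embedding and a context length with $d,L\le k^{O(1)}$. Simulating $\gF^\TURING_{2,2}$, in any length complexity, requires trees of size $\Omega(|\sD|^2)$.
\end{theorem}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Name the states $q_0$ and $p_a$ for $a\in\Sigma$. Any $f:\Sigma^2\to\Sigma$ is computed by the transitions $\delta(q_0,a)=(p_a,a,\RIGHT)$ and $\delta(p_a,b)=(q_0,f(a,b),\LEFT)$, so the class has $k^{k^2}$ members. They need pairwise inequivalent trees. A tree of size at most $S$ has at most $4^S$ possible shapes, $Ld(|\sD|+1)$ inequivalent tests per node and $|\sD|$ labels per leaf. As $|\sD|=2k+3$, there are $k^{O(S)}$ such trees, and hence $S=\Omega(k^2)$.
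\end{proof}

\section{Discussion}

Once the head can face both ways, an ARDT needs only a constant number of copies of the transition table and the ability to copy a token. The resulting size $O(|\sD|^2)$ and depth $O(\log|\sD|)$ are the bounds that \citet{gan} obtain for finite automata. Passing from automata to Turing machines thus lengthens the chain-of-thought without raising these bounds. Like the original theorem, ours concerns representation, and says nothing about learning such trees from data.

\begin{thebibliography}{99}

\bibitem[BusyBeaverWiki(n.d.)]{bbwiki}
BusyBeaverWiki. Directed head notation. \url{https://wiki.bbchallenge.org/wiki/Directed_head_notation}.

\bibitem[Gan et~al.(2024)]{gan}
Gan, Y., Galanti, T., Poggio, T., and Malach, E. On the power of decision trees in auto-regressive language modeling. arXiv:2409.19150, 2024.

\bibitem[Joshi et~al.(2025)]{joshi}
Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T., and Srebro, N. A theory of learning with autoregressive chain of thought. arXiv:2503.07932, 2025.

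\bibitem[Li \& Wang(2025)]{liwang}
Li, Q. and Wang, Y. Constant bit-size transformers are Turing complete. arXiv:2506.12027, 2025.

\bibitem[Lindgren \& Nordahl(1990)]{lindgren}
Lindgren, K. and Nordahl, M.~G. Universal computation in simple one-dimensional cellular automata. \emph{Complex Systems}, 4(3):299--318, 1990.

\bibitem[Magen et~al.(2026)]{magen}
Magen, R., Joshi, N., and Vardi, G. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.

\bibitem[Malach(2023)]{malach}
Malach, E. Auto-regressive next-token predictors are universal learners. arXiv:2309.06979, 2023.

\bibitem[Meek et~al.(2002)]{meek}
Meek, C., Chickering, D.~M., and Heckerman, D. Autoregressive tree models for time-series analysis. In \emph{SIAM International Conference on Data Mining}, 2002.

\bibitem[Merrill \& Sabharwal(2023)]{merrill}
Merrill, W. and Sabharwal, A. The expressive power of transformers with chain of thought. arXiv:2310.07923, 2023.

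\bibitem[Schuurmans et~al.(2024)]{schuurmans}
Schuurmans, D., Dai, H., and Zanini, F. Autoregressive large language models are computationally universal. arXiv:2410.03170, 2024.

\bibitem[Smith(1971)]{smith}
Smith III, A.~R. Simple computation-universal cellular spaces. \emph{Journal of the ACM}, 18(3):339--353, 1971.

\bibitem[Wolfram(2002)]{wolfram}
Wolfram, S. \emph{A New Kind of Science}. Wolfram Media, 2002.

\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app}

Let $\Psi:\sD\to\{1,\dots,|\sD|\}$ number the tokens, with those of $\Sigma$ first. Call every token of $\bQ=\sD\setminus\Sigma$ a \emph{state}, and give $\PAD$ and $\SEP$ the same transitions as $q_0$. We may then start the machine in state $\PAD$.

\begin{definition}
A \emph{head} is a triple $h\in\sD\times\bQ\times\Sigma$. Its \emph{state} $q$ is its middle token, and its \emph{symbol} $a$ is its leftmost token from $\Sigma$. For $u,v\in\Sigma^*$, the word $u\,h\,v$ \emph{encodes} the configuration with tape $u\,a\,v$ in which the machine scans this $a$ in state $q$. Put
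\[
F(h)=\begin{cases}
b\,r\,r & \text{if }\delta(q,a)=(r,b,\RIGHT),\\
r\,b\,b & \text{if }\delta(q,a)=(r,b,\LEFT).
\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:step}
If $u\,h\,v$ encodes the configuration after $t<T$ steps, then $u\,F(h)\,v$ encodes the configuration after $t+1$ steps and ends with its rightmost tape symbol.
\end{lemma}

\begin{proof}
For a right move write $v=c\,v'$, and for a left move write $u=u'c$. Then $u\,F(h)\,v$ is
\[
u\,b\,[r\,r\,c]\,v'\qquad\text{or}\qquad u'\,[c\,r\,b]\,b\,v,
\]
respectively. Both bracketed heads have state $r$ and symbol $c$, and both words encode the tape $u\,b\,v$. They end with $c\,v'$ and $b\,v$, which are nonempty suffixes of that tape.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turing}]
The word $C_0=\PAD\PAD\,x$ encodes the initial configuration. Lemma~\ref{lem:step} gives encodings $C_1,\dots,C_T$ of the later ones, each of length $M+2$. Let
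\[
s=\PAD\,C_0\,C_1\cdots C_T .
\]
The first $L=M+3$ tokens of $s$ are the padded input. They are followed by $(M+2)T$ tokens, the last of which is $\gM(x)$. So it suffices to give a small tree, independent of $x$, that predicts each of these tokens from the $L$ tokens before it. Write $F_i(h)$ for the $i$-th token of $F(h)$, and define $g:\sD^L\to\sD$ by the first applicable line of
\begin{equation}\label{eq:rule}
g(w)=\begin{cases}
w_L & \text{if } w_1w_2\in\bQ\times\Sigma,\\
F_2(w_1w_2w_3) & \text{if } w_2w_3\in\bQ\times\Sigma,\\
F_1(w_2w_3w_4) & \text{if } w_3w_4\in\bQ\times\Sigma,\\
w_2 & \text{otherwise.}
\end{cases}
\end{equation}

\textbf{Correctness.} Let the window $w$ be followed in $s$ by the token $y$. Since $y$ lies $M+2$ places after $w_2$, the two occupy the same position in consecutive encodings: $w_2$ in $C_t=u\,h\,v$, and $y$ in $C_{t+1}=u\,F(h)\,v$. In $s$, a state is followed by a tape symbol exactly at the last two tokens of a head. The four lines of~\eqref{eq:rule} therefore apply when $w_2$ is the third token of $h$, the second, the first, or outside $h$. Accordingly, $y$ is $F_3(h)$, $F_2(h)$, $F_1(h)$ or $w_2$. In the first case $F_3(h)=F_2(h)$ is the token just before $y$, namely $w_L$. Hence $y=g(w)$.

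\textbf{Size and depth.} Four threshold tests tell which of $w_1,\dots,w_4$ lie in $\Sigma$. On each of the $16$ branches, $g$ depends on at most one state and one tape symbol, at known positions. Binary search identifies them with at most $|\bQ||\Sigma|$ leaves and $2\lceil\log_2|\sD|\rceil$ further levels. The size is thus at most $16|\bQ||\Sigma|\le4(|\bQ|+|\Sigma|)^2=4|\sD|^2$, and the depth is at most $4+2\lceil\log_2|\sD|\rceil$.
\end{proof}

\end{document}
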